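\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Threshold at Learning Rate One\\ for the Contraction of Power Posterior Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a Gibbs posterior can achieve when its prior is chosen as well as possible. For power posteriors in well specified dominated models, the answer changes at the learning rate $\beta=1$. Suppose that relative entropies to a reference measure grow at most polynomially, and that some estimator attains a rate with a sufficiently small polynomial error probability. For every $\beta\ge1$ this is an almost sure contraction rate under some fixed discrete prior, in any metric and under arbitrary dependence, and a penalised maximum likelihood estimator attains it too. For every $\beta<1$ the statement fails in classical models. In the Neyman--Scott problem with the means confined to a ball, no sequence of priors on the model makes the posterior consistent for the variance. For an $\alpha$--H\"older density $f$ with $\alpha<1/2$ and $t$ observations, the best posterior risk for the joint weak recovery of $f$ and $f^2$, over all priors on densities with fixed upper and lower bounds, has exact order $t^{-2\alpha/(2\alpha+1)}$. This is polynomially slower than for $\beta\ge1$. The lower bound extends to Gibbs posteriors whose loss is a strictly exp--concave function of the density at the observation.
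\end{abstract}

\section{Introduction}

A Gibbs posterior reweights a prior by an exponentiated loss, scaled by a learning rate $\beta$ \cite{BHW}. With the logarithmic loss it is the power posterior, which is the Bayes posterior at $\beta=1$ and a fractional posterior at $\beta<1$. The existing theory favours small learning rates. Fractional posteriors contract in R\'enyi divergence under a prior mass condition alone \cite{WH,Zhang,BPY}, and lowering $\beta$ can cure inconsistency under misspecification \cite{GvO}.

Mildner \cite{Mildner} recently proved almost sure contraction rates for Gibbs posteriors on arbitrary hypothesis spaces with dependent observables. Those rates are measured by the limiting loss, and a fixed $\beta\le1$ does not affect their order \cite[Section 3.3]{Mildner}. Results of this kind suggest that tempering by a constant costs at most a constant.

We show that for other targets, such as a variance or a quadratic functional, tempering can cost a power of the sample size, or consistency itself, and that no prior removes this cost. In the opposite direction, the effect of raising $\beta$ above one can be absorbed by the prior in great generality.

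\subsection{The power posterior measure}

Let $\Theta$ be any set, and let $P_\theta$, $\theta\in\Theta$, be laws for a sequence of observables $X_1,X_2,\dots$. Suppose that the law $P^{(t)}_\theta$ of $X_1^t=(X_1,\dots,X_t)$ has a density $p_t(\theta)$ with respect to a probability measure $Q_t$. For a prior $\Pi_0$ and $\beta>0$, the power posterior is
\begin{equation}\label{power}
\Pi_t^\beta(A|X_1^t)=\int_Ap_t(\theta)^\beta\,\Pi_0(d\theta)\Big/\int_\Theta p_t(\theta)^\beta\,\Pi_0(d\theta).
\end{equation}
Joint measurability of the densities is assumed whenever $\Pi_0$ is not discrete. The target of inference is a map $\psi$ from $\Theta$ to a metric space $(S,d)$.

\subsection{Contraction under the best prior}

A given posterior may be slow because its prior is poor. To isolate the effect of the learning rate, we leave the prior free.

\begin{question}\label{q}
Suppose that an estimator of $\psi(\theta)$ converges at rate $\epsilon_t$ with high probability, at every $\theta\in\Theta$. For which $\beta$ must there be a prior under which \eqref{power} contracts at rate $\epsilon_t$ at every $\theta\in\Theta$?
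\end{question}

Under the hypotheses of Section \ref{sec:not}, the answer is: exactly for $\beta\ge1$.

\subsection{Contributions}

Theorem \ref{cold} constructs one system of weights $w$ such that the prior proportional to $w^\beta$ works for every $\beta\ge1$. Maximum likelihood with the penalty $\log(1/w)$ works as well. Theorems \ref{lower} and \ref{NS} are lower bounds for $\beta<1$ that hold for all priors, on bounded densities and on the Neyman--Scott model respectively. Theorem \ref{exact} shows that the first of them is sharp. Theorem \ref{random} gives an i.i.d.\ model in which even a data--dependent learning rate in $[1/t,1-1/t]$ cannot give consistency. Such learning rates are raised as an open direction in \cite[Section 6]{Mildner}.

\subsection{Outline of the paper}

Sections \ref{sec:not} and \ref{sec:main} contain the assumptions and the results. Sections \ref{sec:rel}--\ref{sec:disc} discuss earlier work, the ideas of the proofs, and the remaining questions. Part I constructs the prior for $\beta\ge1$. Part II proves the lower bounds, and Part III proves the upper bounds in the examples.

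\section{Notation, and standing assumptions}\label{sec:not}

We write $a_t\lesssim b_t$ for an inequality up to a constant and $a_t\asymp b_t$ when it holds in both directions. An estimator is a function $T_t$ of $X_1^t$ with values in $S$ such that $d(T_t,s)$ is measurable for each $s\in S$.

Let $\delta_t\in(0,1/2]$ be summable, let $L_t\ge1$, and let $\epsilon_t>0$. For the positive result we assume that each $\theta$ has a finite $N(\theta)\in\mathbb N$ such that, for all $t\ge N(\theta)$,
\begin{gather}
P_\theta\big(\log p_t(\theta)>L_t\big)\le\delta_t,\tag{H1}\label{H1}\\
P_\theta\big(d(T_t,\psi(\theta))>\epsilon_t\big)\le\delta_t^4/L_t.\tag{H2}\label{H2}
\end{gather}

\begin{remark}\label{rem:H}
Suppose that $D_{\rm KL}(P_\theta^{(t)}:Q_t)\le t^a$ eventually, for each $\theta$ and some common $a\ge0$. Since $\E_\theta\log^+p_t(\theta)\le D_{\rm KL}+1$, Markov's inequality gives \eqref{H1} with $\delta_t=t^{-2}$ for $t\ge2$ and $L_t=2t^{a+2}$. Then \eqref{H2} asks for an error probability of at most $t^{-a-10}/2$. On a finite alphabet this entropy bound holds for every family of processes, with $a=2$ and $Q_t$ uniform.
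\end{remark}

For the density model, fix $\alpha\in(0,1/2)$ and $b\ge4$. Let $\mathcal D_b$ be the probability densities on $[0,1]$ with values in $[1/b,b]$, and put
\[
\mathcal H_\alpha=\{f\in\mathcal D_b:\ 1/2\le f\le2,\ |f(x)-f(y)|\le|x-y|^\alpha\text{ for all }x,y\}.
\]
The observables are i.i.d.\ with density $f\in\mathcal H_\alpha$. A prior on $\mathcal D_b$ is the law of any jointly measurable random density with values in $[1/b,b]$. It need not charge smooth densities, and it may depend on $t$. We use the metric
\begin{equation}\label{metric}
d(g,f)=\|g-f\|_*+\|g^2-f^2\|_*,\qquad \|u\|_*=\sup\Big\{\int_0^1\varphi u:\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}.
\end{equation}
The first term is equivalent to the $1$--Wasserstein distance. The second measures the error in the quadratic functionals $\int\varphi f^2$. Integration by parts shows that, for a random function $u$,
\begin{equation}\label{parts}
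\E\|u\|_*\le2\sup_{x\in[0,1]}\E\Big|\int_0^xu\Big|.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Learning rates at least one}

\begin{theorem}\label{cold}
Assume \eqref{H1} and \eqref{H2}. There is a countably supported $w:\Theta\to[0,1]$ with $0<\sum_\theta w(\theta)\le1$ and the following property. For every $\theta$, and all $t$ beyond a threshold that depends on $\theta$ only through $N(\theta)$, both statements below hold with $P_\theta$--probability at least $1-4\delta_t$.
\begin{enumerate}
\item[(i)] Simultaneously for all $\beta\in[1,\infty)$, the posterior \eqref{power} with prior proportional to $w^\beta$ is well defined, and
\[
\Pi_t^\beta\big(\{\theta':d(\psi(\theta'),\psi(\theta))>2\epsilon_t\}\,\big|\,X_1^t\big)\le\delta_t^\beta .
\]
\item[(ii)] The penalised likelihood $w(\theta')p_t(\theta')$ attains its maximum, and every maximiser $\hat\theta_t$ satisfies $d(\psi(\hat\theta_t),\psi(\theta))\le2\epsilon_t$.
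\end{enumerate}
In particular, (i) and (ii) hold eventually $P_\theta$--almost surely, for every $\theta\in\Theta$.
\end{theorem}

The weights do not depend on $t$. No independence, compactness or metric entropy bound is assumed, and $d$ need bear no relation to the likelihood.

\subsection{The price of tempering in density estimation}

Our first lower bound covers a class of Gibbs posteriors. Let $V:[1/b,b]\to(0,\infty)$ be $C^2$ with $V''<0$, and set
\begin{equation}\label{gibbs}
\Pi_t^V(dg|X_1^t)\propto\prod_{i=1}^tV(g(X_i))\,\Pi_0(dg).
\end{equation}
Thus the loss $-\log V(g(x))$ is strictly exp--concave in $g(x)$. With $U=\log V$ and extrema taken over $[1/b,b]$, define
\[
\kappa=\max\big(|U'|\vee|U''|\big),\qquad \rho=\frac{\min(-V'')}{\kappa\max V}.
\]
We have $0<\rho\le1$, because $-V''/V\le-U''$.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following hold, with $r_t=c\rho^2\,t^{-2\alpha/(2\alpha+1)}$ and $d$ as in \eqref{metric}.
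\begin{enumerate}
\item[(i)] For $0<\alpha<1/2$, every $t\ge1$ and every prior on $\mathcal D_b$,
\[
\sup_{f\in\mathcal H_\alpha}\E_f\int d(g,f)\,\Pi_t^V(dg|X_1^t)\ge r_t .
\]
\item[(ii)] For $0<\alpha<1/4$, every $t\ge t_0(V,b,\alpha)$ and every prior on $\mathcal D_b$,
\[
\sup_{f\in\mathcal H_\alpha}\E_f\,\Pi_t^V\big(\{g:d(g,f)>r_t\}\,\big|\,X_1^t\big)\ge1/8 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The fractional posterior has $V(y)=y^\beta$ and $\rho=(1-\beta)b^{-4}$. So (i) also covers deterministic learning rates $\beta_t\to0$. A bounded term in the loss that depends on $g$ alone can be absorbed into the prior. The theorem therefore applies to the density power divergence posterior \cite{GB} of order $q\in(0,1)$, where $V(y)=\exp(\beta y^q/q)$, whenever $\beta<(1-q)b^{-q}$.
\end{remark}

Define the best posterior risk at learning rate $\beta$ by
\[
\mathcal R_t(\beta)=\inf_{\Pi_0\text{ on }\mathcal D_b}\ \sup_{f\in\mathcal H_\alpha}\E_f\int d(g,f)\,\Pi_t^\beta(dg|X_1^t).
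\]

\begin{theorem}\label{exact}
Let $0<\alpha<1/2$ and $\nu=\min\{1/2,\,4\alpha/(4\alpha+1)\}$. For fixed $\beta$, as $t\to\infty$,
\[
\mathcal R_t(\beta)\asymp t^{-2\alpha/(2\alpha+1)}\quad\text{if }0<\beta<1,\qquad\qquad
\mathcal R_t(\beta)\lesssim(t/\log t)^{-\nu}\quad\text{if }\beta\ge1 .
\]
\end{theorem}

Here $\nu>2\alpha/(2\alpha+1)$, and $t^{-\nu}$ is the minimax rate for estimating $\int f^2$ \cite{BR,BM}. The optimal exponent thus jumps at $\beta=1$. At $\alpha=1/4$, for example, it jumps from $1/3$ to $1/2$.

\subsection{Inconsistency in the Neyman--Scott problem}

Let $X_i=(X_{i1},X_{i2})$, where the $X_{ij}\sim N(\vartheta_i,\sigma^2)$ are independent \cite{NS}, and let
\[
\Theta=\Big\{(\sigma^2,\vartheta)\in(0,\infty)\times\R^{\mathbb N}:\ t^{-1}\textstyle\sum_{i\le t}\vartheta_i^2\le1\text{ for all }t\Big\},\qquad\psi=\sigma^2 .
\]

\begin{theorem}\label{NS}
\begin{enumerate}
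\item[(i)] Let $0<\beta_t\le\bar\beta<1$ be deterministic. For every sequence of priors on $\Theta$ there is a point of $\Theta$ at which the $\beta_t$--posterior of $\sigma^2$ is not consistent, even in probability.
\item[(ii)] For every $\beta\ge1$ there is a fixed prior on $\Theta$ whose $\beta$--posterior of $\sigma^2$ contracts almost surely at rate $t^{-1/2}\log t$, at every point of $\Theta$.
\end{enumerate}
\end{theorem}

Part (ii) is proved by checking \eqref{H1} and \eqref{H2}. Theorems \ref{cold} and \ref{NS} therefore answer Question \ref{q}.

\begin{corollary}
Fix $\beta>0$. The statement that every model satisfying \eqref{H1} and \eqref{H2} carries a prior whose $\beta$--posterior contracts at rate $\epsilon_t$ at every point is true if and only if $\beta\ge1$.
\end{corollary}

\subsection{Data--dependent learning rates}

The last model is artificial. It shows that the failure can occur for i.i.d.\ observables, in total variation, and for all learning rates in $[1/t,1-1/t]$ at once.

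\begin{theorem}\label{random}
There is an i.i.d.\ model on a countable sample space with the following properties, where $d_{\rm TV}$ is the distance between the laws of one observation.
\begin{enumerate}
\item[(i)] For every sequence of priors on the model there is a $\theta$ such that
\[
\limsup_{t\to\infty}P_\theta\Big(\sup_{1/t\le\beta\le1-1/t}\Pi_t^\beta\big(\{\theta':d_{\rm TV}(\theta',\theta)<1/3\}\,\big|\,X_1^t\big)\le1/t\Big)>0 .
\]
\item[(ii)] Hypotheses \eqref{H1} and \eqref{H2} hold for $d_{\rm TV}$ with $\epsilon_t=2t^{-1/2}$, so Theorem \ref{cold} applies.
\end{enumerate}
\end{theorem}

\section{Related work, and why earlier methods do not apply}\label{sec:rel}

\subsection{Fractional and Gibbs posteriors}

The results of \cite{WH,Zhang,BPY,Mildner} bound the error in a divergence attached to the loss, for a given prior. L'Huillier, Travis, Castillo and Ray \cite{LTCR} treat functionals, and prove semiparametric Bernstein--von Mises theorems for fractional posteriors under conditions that exclude bias. That particular priors can bias a functional is well known \cite{CR,RBGK}. Ritov, Bickel, Gamst and Kleijn \cite{RBGK} also show, at $\beta=1$, how priors tailored to the functional can repair this.

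These works leave open whether a repair is always possible when $\beta\ne1$. Minimax arguments cannot decide the matter, since a posterior draw is a randomised estimator and our lower bounds exceed the minimax risk. We know of no earlier lower bound of this kind for fractional posteriors that holds for all priors.

\subsection{Existence of good priors}

At $\beta=1$, Theorem \ref{cold} is in the spirit of the complete class theorems, of \cite{RBGK}, and of the discrete priors for general losses in \cite{HRS}. Kleijn \cite{Kleijn} gives conditions under which statements valid on average over a prior hold at each parameter. These arguments rely on Bayes' rule, which has no counterpart at $\beta>1$. Penalised likelihood over a countable set was analysed in Hellinger distance by Barron and Cover \cite{BC}.

The closest construction to ours is that of Ryabko \cite{Ryabko}, who shows that countable mixtures are asymptotically optimal predictors on finite alphabets. He cuts the log--likelihood ratio into levels and covers each level greedily, and we use both devices. Our additional difficulty is that each new atom can mislead the posterior at other parameters, so the set to be covered grows during the construction.

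\section{Main ideas, and an outline of the proofs}\label{sec:ideas}

\subsection{A closed circuit of data generating measures}

The expected logarithm of the normalising constant is a function of the law of the data. Its increments along a closed circuit of laws therefore sum to zero, whatever the prior. Its derivative is an expectation under the posterior with one observation left out, as in the cavity method of statistical physics. If the posterior is accurate, this derivative can be bounded without knowing the prior.

Our circuit adds a fine random oscillation to the density on part of the interval, moves mass towards that part, removes the oscillation, and moves the mass back. An accurate posterior must reproduce the energy of the oscillation while it is present. Concavity of $V$ then makes moving the mass in strictly less profitable than moving it back is costly. The other two steps contribute little, because the data carry little information about the individual oscillations. The increments thus have a negative sum, which is impossible. For Theorem \ref{lower}(ii) we use a discrete circuit, in the manner of the cyclic monotonicity criterion of Rochet \cite{Rochet}.

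A heuristic explains the threshold. For a small relative perturbation $\Delta$ of the density and a posterior average $\av\cdot$,
\[
\beta^{-1}\log\av{(1+\Delta)^\beta}\approx\av\Delta+\tfrac12(\beta-1)\av{\Delta^2}-\tfrac12\beta\av\Delta^2 .
\]
The quadratic terms cancel when $\av\Delta^2=(1-1/\beta)\av{\Delta^2}$. For $\beta>1$ this calls for a posterior with heavy atoms. For $\beta<1$ it has no nonzero solution.

\subsection{One atom against all the bad atoms}

Call $\theta'$ bad for the data if $\psi(\theta')$ is far from $T_t$. We arrange that the largest term $w(\theta')p_t(\theta')$ greatly exceeds the sum of all bad terms. This comparison survives any power $\beta\ge1$. Whenever it fails too often under some $P_\theta$, we add an atom at $\theta$. The total weight added is bounded by a multiple of the bad mass, and \eqref{H2} keeps the bad mass small.

\section{Discussion and open questions}\label{sec:disc}

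Theorem \ref{cold} is an existence statement for well specified models. The prior depends on the target and on $\beta$, and we make no claim about computing it. It does not contradict the benefits of tempering when the prior is imposed or the model is wrong. We do not know whether \eqref{H1} can be dropped for $\beta>1$.

The lower bounds use the stated supports: densities in $\mathcal D_b$ for Theorem \ref{lower}, and the bound on the means for Theorem \ref{NS}. Theorem \ref{lower} concerns linear and quadratic functionals jointly, and does not decide the case of a single functional. For $1/4\le\alpha<1/2$ we prove it for the posterior risk only, and the corresponding bound in probability remains open.

\part{Construction of the prior}

\section{Proof of Theorem \ref{cold}}

Put $e_t=\delta_t^4/L_t$ and $B_t(\theta)=\{d(T_t,\psi(\theta))>\epsilon_t\}$. Choose integers $n_1<n_2<\cdots$ with
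\begin{equation}\label{onset}
n_N\ge N,\qquad\sum_{s\ge n_N}96\,\delta_s\le e_N .
\end{equation}
Call $(\theta,t)$ \emph{admissible} if $t\ge n_{N(\theta)}$. An \emph{atom} is a triple $(\theta_i,t_i,w_i)$ with $(\theta_i,t_i)$ admissible and $w_i>0$. For a countable family of atoms, define the following functions of $X_1^t$, with $\sup\emptyset=0$:
\[
H_t=\sup_iw_ip_t(\theta_i),\qquad M_t=e_t+\sum_iw_ip_t(\theta_i)\one_{B_t(\theta_i)} .
\]
Both increase when atoms are added. The family is \emph{within budget} if $\sum_{i:t_i=t}w_i\le96\delta_t$ for every $t$. By \eqref{onset}, its total weight is then at most $e_1\le1$.

\begin{lemma}\label{badmass}
For a family within budget, $\int M_t\,dQ_t\le3e_t$ for every $t$.
\end{lemma}
\begin{proof}
By \eqref{H2}, the atoms with $N(\theta_i)\le t$ contribute at most $e_t$. The others have $t_i\ge n_t$, so their total weight is at most $e_t$ by \eqref{onset}.
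\end{proof}

\begin{proposition}\label{cover}
There is a countable family within budget such that $P_\theta(M_t>\delta_tH_t)\le3\delta_t$ for every admissible $(\theta,t)$.
\end{proposition}
\begin{proof}
We add atoms by transfinite recursion, starting from the empty family and taking unions at limit stages. Suppose that the current family is within budget and that some admissible $(\theta,t)$ violates the claim.

Since $M_t\ge e_t$, hypothesis \eqref{H1} gives $P_\theta(M_t/p_t(\theta)<e_te^{-L_t})\le\delta_t$. Lemma \ref{badmass} and Markov's inequality give $P_\theta(M_t/p_t(\theta)>3e_t/\delta_t)\le\delta_t$. The interval between these two thresholds is covered by
\[
\lceil\log_2(3e^{L_t}/\delta_t)\rceil\le4L_t/\delta_t
\]
intervals of the form $[z,2z]$. Hence, for some $z>0$, the event
\[
E=\{M_t>\delta_tH_t,\ \ zp_t(\theta)\le M_t\le2zp_t(\theta)\}
\]
has $P_\theta(E)\ge\delta_t^2/(4L_t)$. Add the atom $(\theta,t,w)$ with $w=4z/\delta_t$, and attach the event $E$ to it. With $H_t$ and $M_t$ computed before the addition,
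\begin{equation}\label{fit}
2H_t<wp_t(\theta)\le4M_t/\delta_t\qquad\text{on }E .
\end{equation}

We check the budget. Fix a sample, and consider the atoms $i$ with $t_i=t$ whose event $E_i$ contains it, the new atom included. By \eqref{fit}, each value $w_ip_t(\theta_i)$ exceeds twice every earlier one. Each is at most $4M_t/\delta_t$, since $M_t$ has only increased. Therefore
\[
\sum_{i:t_i=t}w_ip_t(\theta_i)\one_{E_i}\le8M_t/\delta_t .
\]
Here $M_t$ belongs to the family before the addition, so Lemma \ref{badmass} applies. Integration yields
\[
\sum_{i:t_i=t}w_i\le\frac{4L_t}{\delta_t^2}\cdot\frac{24e_t}{\delta_t}=96\,\delta_t .
\]
The budget is also preserved at limit stages. Uncountably many positive weights cannot have bounded finite sums, so the recursion stops at a countable ordinal. At that stage no admissible pair violates the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cold} completed]
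Let $w(\theta')$ be the largest $w_i$ with $\theta_i=\theta'$, and zero if there is none. Fix an admissible $(\theta,t)$. The sum $\sum_{\theta'}w(\theta')p_t(\theta')$ is $Q_t$--integrable. So it is finite $P_\theta$--almost surely, and its largest term is $H_t$.

With probability at least $1-4\delta_t>0$, the event $B_t(\theta)$ fails and $0<M_t\le\delta_tH_t$. In particular $w\not\equiv0$. On this event, $B_t(\theta')$ occurs for every $\theta'$ in $A=\{\theta':d(\psi(\theta'),\psi(\theta))>2\epsilon_t\}$. For all $\beta\ge1$, therefore,
\[
\sum_{\theta'\in A}\big(w(\theta')p_t(\theta')\big)^\beta\le M_t^\beta\le\delta_t^\beta H_t^\beta\le\delta_t^\beta\sum_{\theta'}\big(w(\theta')p_t(\theta')\big)^\beta<\infty .
\]
This proves (i). Since $M_t<H_t$, no maximiser lies in $A$, which proves (ii). The almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

\part{Lower bounds for all priors}

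\section{Density estimation: proof of Theorem \ref{lower}}

In this section $c$ and $C$ are positive absolute constants that may change between lines.

\subsection{A rectangle of data generating measures}

Let $D\ge1$ be an integer, chosen below. Put $\gamma(x)=\cos\pi x$ and
\[
\phi_j(x)=\sin(6\pi Dx)\,\one\Big\{\frac{j-1}{3D}\le x<\frac j{3D}\Big\},\qquad u_\xi=\sum_{j=1}^D\xi_j\phi_j,\qquad\xi\in[-1,1]^D .
\]
Let $a_0=D^{-\alpha}/40$. For $z=(m,a)\in[0,1/8]\times[0,a_0]$, define
\[
f_m=1+m\gamma,\qquad f_{z,\xi}=f_m+au_\xi .
\]
Since $|u_\xi(x)-u_\xi(y)|\le\min(2,6\pi D|x-y|)\le20D^\alpha|x-y|^\alpha$, every $f_{z,\xi}$ lies in $\mathcal H_\alpha$.

Write $\bar P_z$ and $\bar\E_z$ for the experiment in which $\xi$ is uniform on the cube and, given $\xi$, the observables are i.i.d.\ from $f_{z,\xi}$. Let $v=\E u_\xi^2=\frac13\sin^2(6\pi Dx)\one_{[0,1/3]}$. Then
\begin{equation}\label{means}
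\E f_{z,\xi}=f_m,\qquad\E f_{z,\xi}^2=q_z:=f_m^2+a^2v,\qquad\int\gamma_+v\ge\frac1{36},\qquad\gamma_-v=0 .
\end{equation}

Let $\Pi$ be a nonzero finite measure on $\mathcal D_b$, and let $n\in\{t,t+1\}$. Define
\[
\Lambda_n=\log\int\prod_{i\le n}V(g(X_i))\,\Pi(dg),\qquad
\Psi(z)=\frac1\kappa\Big(\frac{\bar\E_z\Lambda_n}n-\int_0^m\!\!\int_0^1\gamma\,U(f_{m'})\,dx\,dm'\Big).
\]
Let $\av\cdot$ denote the Gibbs posterior formed from $\Pi$ and $X_1^{n-1}$. We measure its bias by
\[
\mu(z)=\big\|\bar\E_z\av g-f_m\big\|_*+\big\|\bar\E_z\av{g^2}-q_z\big\|_* .
\]

\begin{lemma}\label{deriv}
With $\lambda=ta_0^2/D$,
\begin{gather}
\partial_m\Psi(m,a_0)\le-\frac{\rho a_0^2}{72}+C\mu(m,a_0),\qquad\partial_m\Psi(m,0)\ge-C\mu(m,0),\label{dm}\\
|\partial_a\Psi(z)|\le C\sqrt\lambda\,\sqrt{a_0^2+\mu(z)} .\label{da}
\end{gather}
\end{lemma}
\begin{proof}
Set $k(x)=\kappa^{-1}\big[\log\av{V(g(x))}-U(f_m(x))\big]$. The function $\Lambda_n$ is bounded and symmetric in the observables, and $\Lambda_n-\Lambda_{n-1}=\log\av{V(g(X_n))}$. Differentiate the product density, and use $\int\gamma=\int u_\xi=0$ and $\E u_\xi=0$. This gives
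\begin{equation}\label{cavity}
\partial_m\Psi=\bar\E_z\int\gamma k,\qquad\partial_a\Psi=\bar\E_z\int u_\xi k .
\end{equation}

Put $\Delta=g-f_m$ and $\ell=U'(f_m)/\kappa$. Jensen's inequality and $\log y\le y-1$ show that
\[
\av{U(g)-U(f_m)}\le\kappa k\le\av{V(g)-V(f_m)}/V(f_m).
\]
Taylor's theorem then gives, pointwise in $x$,
\begin{equation}\label{taylor}
\ell\av\Delta-\tfrac12\av{\Delta^2}\le k\le\ell\av\Delta-\tfrac\rho2\av{\Delta^2},\qquad|k|\le\av{|\Delta|}.
\end{equation}
Since $\Delta^2-a^2v=(g^2-q_z)-2f_m\Delta$, we also have
\begin{equation}\label{match}
\|\bar\E_z\av\Delta\|_*\le\mu(z),\qquad\|\bar\E_z\av{\Delta^2}-a^2v\|_*\le C\mu(z).
\end{equation}
The functions $\gamma\ell$, $\gamma_+$ and $\gamma_-$ are bounded and Lipschitz, with absolute constants. By \eqref{taylor},
\[
\int\gamma\ell\av\Delta-\frac12\int\av{\Delta^2}\le\int\gamma k\le\int\gamma\ell\av\Delta-\frac\rho2\int\gamma_+\av{\Delta^2}+\frac12\int\gamma_-\av{\Delta^2}.
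\]
Taking expectations and using \eqref{means} and \eqref{match} proves \eqref{dm}.

For \eqref{da}, note that $k$ is a function of $X_1^{n-1}$. In \eqref{cavity} we may therefore replace $u_\xi$ by $\bar u=\sum_j\bar\E_z[\xi_j|X_1^{n-1}]\phi_j$. Write $I$ for mutual information. Pinsker's inequality and the independence of the $\xi_j$ give
\[
\bar\E_z\int\bar u^2\le\frac2D\sum_jI(\xi_j;X_1^{n-1})\le\frac2D\,I(\xi;X_1^{n-1})\le\frac{2t}D\sup_\xi D_{\rm KL}(f_{z,\xi}:f_m)\le C\lambda .
\]
By \eqref{taylor} and \eqref{match}, $\bar\E_z\int k^2\le a_0^2+C\mu(z)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $\Gamma$ be the oriented circuit $(0,a_0)\to(1/8,a_0)\to(1/8,0)\to(0,0)\to(0,a_0)$. Take
\[
D=\big\lceil(At/\rho^2)^{1/(2\alpha+1)}\big\rceil,
\]
where $A\ge1$ is a large absolute constant. As $\rho\le1$ and $\alpha<1/2$,
\begin{equation}\label{scale}
\lambda\le\rho^2/A,\qquad a_0^2\ge c\rho\,t^{-2\alpha/(2\alpha+1)} .
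\end{equation}

\begin{lemma}\label{circuit}
Cut $\Gamma$ into finitely many segments, and assign to each its own measure $\Pi$. Suppose that the corresponding bias is at most $\bar\mu$ along each segment. Then the increments of the corresponding functions $\Psi$ sum to at most $-\rho a_0^2/1000+C\bar\mu$.
\end{lemma}
\begin{proof}
By \eqref{dm}, the horizontal sides contribute at most $-\rho a_0^2/576+C\bar\mu$. By \eqref{da}, the vertical sides contribute at most $C\sqrt\lambda\,(a_0^2+\bar\mu)$. Now use \eqref{scale} with $A$ large.
\end{proof}

\subsection{Proof of Theorem \ref{lower}(i)}

Take $n=t+1$ and $\Pi=\Pi_0$ on all of $\Gamma$, so that the increments sum to zero. Let $R$ be the supremum in the statement. By \eqref{means} and the convexity of the norm, $\mu(z)\le R$ for all $z$. Lemma \ref{circuit} gives $R\ge c\rho a_0^2$, and \eqref{scale} concludes. \qed

\subsection{Proof of Theorem \ref{lower}(ii)}

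Let $\eta=c_1\rho a_0^2$ for a small absolute constant $c_1$, and put
\[
\mathcal U_z=\{g:\|g-f_m\|_*+\|g^2-q_z\|_*\le\eta\}.
\]
Suppose that $\E_f\Pi_t^V(d(g,f)>\eta/2\,|\,X_1^t)<1/8$ for all $f\in\mathcal H_\alpha$. We derive a contradiction for large $t$, which suffices by \eqref{scale}.

\emph{Step 1. Localisation.} Each $\phi_j$ has mean zero, so $\|u_\xi\|_*\le1/D$. By \eqref{parts} and independence, $\E\|u_\xi^2-v\|_*\le CD^{-1/2}$. Consequently, uniformly in $z$,
\[
\E\big(\|f_{z,\xi}-f_m\|_*+\|f_{z,\xi}^2-q_z\|_*\big)\le Ca_0/D+Ca_0^2D^{-1/2}=o(\eta).
\]
Markov's inequality now shows that, for large $t$ and all $z$,
\begin{equation}\label{half}
\bar P_z\big(\Pi_t^V(\mathcal U_z|X_1^t)\ge1/2\big)\ge1/2 .
\end{equation}
In particular $\Pi_0(\mathcal U_z)>0$.

\emph{Step 2. A discrete circuit.} Choose points $z_0,z_1,\dots,z_J=z_0$ in order along $\Gamma$, including the corners, with consecutive distances at most $\eta$ and $J\le C/\eta$. On the segment from $z_{j-1}$ to $z_j$, take $n=t$ and let $\Pi$ be the unnormalised restriction of $\Pi_0$ to $\mathcal U_{z_j}$. Denote the resulting functions by $\Lambda^j$ and $\Psi^j$, with cyclic indices. The support of $\Pi$ forces $\mu\le C\eta$ on this segment. For small $c_1$, Lemma \ref{circuit} and a rearrangement of the sum give
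\begin{equation}\label{cyc}
\frac1{\kappa t}\sum_{j=1}^J\bar\E_{z_j}\big[\Lambda^j-\Lambda^{j+1}\big]=\sum_{j=1}^J\big[\Psi^j(z_j)-\Psi^j(z_{j-1})\big]\le-\frac{\rho a_0^2}{2000}.
\end{equation}

\emph{Step 3. Fluctuations.} Fix $z_j=(m,a)$ and $l\in\{j,j+1\}$, and let $G=\Lambda^l-\sum_{i\le t}U(f_m(X_i))$. Every $g\in\mathcal U_{z_l}$ has $\int(g-f_m)^2\le a_0^2+C\eta$. So the function $k$ from Lemma \ref{deriv} satisfies $\int k^2\le Ca_0^2$ for all samples. Omitting the last observation changes $G$ by $\kappa k(X_t)$. By symmetry and the Efron--Stein inequality,
\[
\Var(G\,|\,\xi)\le C\kappa^2ta_0^2 .
\]
As in \eqref{cavity}, $\partial_{\xi_i}\E[G|\xi]=\kappa ta\int\phi_i\,\E[k|\xi]$. The $\phi_i$ are orthogonal, with $\int\phi_i^2\le1/D$. Bessel's inequality therefore gives
\[
\big|\nabla_\xi\E[G|\xi]\big|^2\le C\kappa^2t^2a_0^4/D\le C\kappa^2ta_0^2 .
\]
The uniform law on the cube satisfies a Poincar\'e inequality with an absolute constant. Combining these bounds for $l=j$ and $l=j+1$, the variance of $\Lambda^j-\Lambda^{j+1}$ under $\bar P_{z_j}$ is at most $C\kappa^2ta_0^2$.

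\emph{Step 4. Conclusion.} By \eqref{half}, $\Lambda^j-\Lambda^{j+1}\ge-\log2$ with $\bar P_{z_j}$--probability at least $1/2$. By Chebyshev's inequality, its mean is at least $-\log2-C\kappa\sqrt t\,a_0$. Substituting into \eqref{cyc} yields
\[
\rho^2ta_0^4\le C\big(\kappa^{-1}+\sqrt t\,a_0\big).
\]
But $a_0\asymp t^{-\alpha/(2\alpha+1)}$, and $\alpha<1/4$ implies $\sqrt t\,a_0^3\to\infty$. The inequality thus fails beyond a threshold that does not depend on the prior. \qed

\section{The Neyman--Scott problem: proof of Theorem \ref{NS}(i)}

Suppose that the posterior of $\sigma^2$ is consistent in probability at every point of $\Theta$. It is then consistent whenever $\limsup t^{-1}\sum_{i\le t}\vartheta_i^2<1$. Indeed, setting finitely many such means to zero produces a point of $\Theta$ with an equivalent law.

Put $Y_i=(X_{i1}+X_{i2})/\sqrt2$, $W_i=(X_{i1}-X_{i2})/\sqrt2$, $\zeta_i=\sqrt2\,\vartheta_i$ and $\tau=\sigma^{-2}$. Regard $Y,W,\zeta$ as vectors in $\R^t$, so that $|\zeta|^2\le2t$ under the prior. Choose $s_1$ so large that, with $s_2=s_1+1+\bar\beta$,
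\begin{equation}\label{gap}
\frac1{s_1}-\frac1{s_2}>\frac{2\bar\beta}{s_1^2}.
\end{equation}
This is possible because $1+\bar\beta>2\bar\beta$. Let $u_1=s_2$ and $u_2=s_2+(1-\bar\beta)/2$.

For $(s,u)\in[s_1,s_2]\times[u_1,u_2]$, let the true variance be $s$ and let the true $\zeta_i$ be i.i.d.\ $N(0,u-s)$. Then $Y\sim N(0,uI)$ and $W\sim N(0,sI)$ are independent. Since $0\le u-s<2$, the strong law and dominated convergence show that the posterior of $\tau$ concentrates at $1/s$ under this law. This remains true after conditioning the priors on $\sigma^2\in[s_1/2,2s_2]$, an event that must have positive prior mass for large $t$. We condition in this way. Writing $\av\cdot$ for the posterior, we obtain
\begin{equation}\label{tau}
\av{|\tau-1/s|}\to0\quad\text{boundedly and in probability.}
\end{equation}

Define
\[
\Phi_t(s,u)=\frac2{\beta_tt}\,\E\log\int\tau^{\beta_tt}\exp\Big(-\frac{\beta_t\tau}2\big(|Y-\zeta|^2+|W|^2\big)\Big)\,d\Pi_0 .
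\]
The pair $(\tau,\zeta)$ ranges over a compact set, which justifies differentiation and Gaussian integration by parts. Scaling $Y$ and $W$ gives
\[
\partial_s\Phi_t=-\frac{\E\,|W|^2\av\tau}{ts},\qquad
\partial_u\Phi_t=-\frac{\E\,|Y|^2\av\tau}{tu}+\frac{\E\,Y\cdot\av{\tau\zeta}}{tu}.
\]
By \eqref{tau}, $\partial_s\Phi_t$ and the first term of $\partial_u\Phi_t$ both tend to $-1/s$. Integration by parts turns the last term into
\[
\frac1t\,\E\,\mathrm{div}_Y\av{\tau\zeta}=\frac{\beta_t}t\,\E\Big[\sum_{i\le t}\Var(\tau\zeta_i)-\Cov(\tau\,\zeta\cdot Y,\tau)\Big],
\]
where the variances and the covariance are taken under the posterior. The covariance is $O(\sqrt t\,|Y|\av{|\tau-1/s|})$, so it contributes $o(1)$. The sum of the variances lies between $0$ and $2t\av{\tau^2}$. Hence
\begin{equation}\label{du}
-\frac1s-o(1)\le\partial_u\Phi_t(s,u)\le-\frac1s+\frac{2\bar\beta}{s^2}+o(1).
\end{equation}
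Both partial derivatives are bounded on the rectangle, uniformly in $t$. Going round its boundary,
\[
\int_{u_1}^{u_2}\big[\partial_u\Phi_t(s_2,u)-\partial_u\Phi_t(s_1,u)\big]\,du=\int_{s_1}^{s_2}\big[\partial_s\Phi_t(s,u_2)-\partial_s\Phi_t(s,u_1)\big]\,ds .
\]
The right side tends to zero. By \eqref{gap}, \eqref{du} and Fatou's lemma, the left side has a positive limit inferior. This is a contradiction. \qed

\section{Random learning rates: proof of Theorem \ref{random}(i)}\label{sec:disc-model}

Let $K_k=2^{4^{k^2}}$. An observation is a triple $(k,j,i)$ with \emph{level} $k\ge1$, with $j\in\{0,1\}$ and with $1\le i\le K_k$. A parameter is $\theta=(y;i_1,i_2,\dots)$, where $y\in\{0,1\}$ and $1\le i_k\le K_k$. Under $\theta$, the point $(k,j,i)$ has probability $2^{-k}$ times
\[
\frac1{3K_k}\ \text{ if }j\ne y,\qquad\frac1{3K_k^2}\ \text{ if }j=y,\ i\ne i_k,\qquad\frac23-\frac{K_k-1}{3K_k^2}\ \text{ if }(j,i)=(y,i_k).
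\]
The event $j=y$ has probability $2/3$. Parameters with different values of $y$ are therefore at distance at least $1/3$.

Consider the times $t=2^k$, and let $\Pi_0^k$ be the prior used at that time. Choose $y$ so that $\Pi_0^k(y'\ne y)\ge1/2$ for infinitely many $k$. For each $k$, choose $i_k$ so that $\Pi_0^k(i_k'=i_k)\le1/K_k$. This defines $\theta$. Let $E_k$ be the event that one of the first $t$ observations equals $(k,y,i_k)$ and all the others have level below $k$. Then
\[
P_\theta(E_k)\ge\tfrac12(1-2^{1-k})^{t-1}\to\tfrac12e^{-2}.
\]

Take one of the chosen $k$, work on $E_k$, and cancel the level probabilities from the likelihood. For $0<\beta<1$, the unnormalised posterior masses satisfy
\[
Z(y'=y)\le K_k^{-1}+K_k^{-2\beta},\qquad Z(y'\ne y)\ge\tfrac12(3K_{k-1}^2)^{-t}(3K_k)^{-\beta}.
\]
For all $\beta\in[1/t,1-1/t]$, their ratio is at most
\[
6(3K_{k-1}^2)^t\big(K_k^{\beta-1}+K_k^{-\beta}\big)\le12(3K_{k-1}^2)^tK_k^{-1/t}.
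\]
This is below $1/t$ for large $k$, because $\log K_k=(t^4/4)\log K_{k-1}$. \qed

\part{Upper bounds in the examples}

\section{Proof of Theorem \ref{exact}}

The lower bound for $\beta<1$ is Theorem \ref{lower}(i). For the upper bounds, divide $[0,1]$ into $K$ equal bins and let a bar denote averaging over bins. We have $|f-\bar f|\le K^{-\alpha}$, and $f-\bar f$ has mean zero on each bin. Using $f^2-\bar f^2=(f-\bar f)^2+2\bar f(f-\bar f)$, we obtain
\begin{equation}\label{bias}
d(\bar f,f)\lesssim K^{-2\alpha}+K^{-1-\alpha}\lesssim K^{-2\alpha}.
\end{equation}
All bounds below are uniform over $f\in\mathcal H_\alpha$.

\subsection{The case $\beta<1$}

Take $K=\lceil t^{1/(2\alpha+1)}\rceil$, and first give the bin probabilities a Dirichlet$(1,\dots,1)$ prior. With bin counts $N_j$, the posterior is Dirichlet$(1+\beta N_j)_{j\le K}$. Let $g$ be a histogram drawn from it, and let $e=g-\bar f$.

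The posterior mean mixes the empirical histogram with the uniform density, the latter with weight $K/(K+\beta t)$. The posterior variances of the bin probabilities sum to at most $1/(\beta t)$, and the sampling variances of the $N_j/t$ sum to at most $1/t$. For deterministic $|\varphi|\le2$, the posterior variance of $\int\varphi g$ is at most $4/(\beta t)$. It follows that
\[
\E\int e^2\lesssim K/t,\qquad\E\Big|\int\varphi e\Big|\lesssim t^{-1/2}+K/t .
\]
Since $g^2-\bar f^2=e^2+2\bar fe$, estimates \eqref{parts} and \eqref{bias} give
\[
\E\,d(g,f)\lesssim t^{-1/2}+K/t+K^{-2\alpha}\lesssim t^{-2\alpha/(2\alpha+1)} .
\]

Now condition the prior on $\mathcal D_4\subseteq\mathcal D_b$. Represent the Dirichlet vector by independent gamma variables. Chernoff bounds for these and for the $N_j$ show that the expected posterior mass outside $\mathcal D_4$, before conditioning, is $O(Ke^{-c't/K})$ for some $c'>0$. When that mass is at most $1/2$, conditioning at most doubles the posterior loss. Otherwise we use that $d$ is bounded on $\mathcal D_4$. The rate is therefore unchanged.

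\subsection{The case $\beta\ge1$}

Take $\psi(f)=(f,f^2)$, with the sum of the two $\|\cdot\|_*$ distances as metric. From $n$ observations, form the step functions $\hat u$ and $\hat v$ with heights
\[
KN_j/n\qquad\text{and}\qquad K^2N_j(N_j-1)/(n(n-1)).
\]
They are unbiased for $\bar f$ and $\bar f^2$. For $|\varphi|\le1$, the variance of $\int\varphi\hat u$ is at most $1/n$. The integral $\int\varphi\hat v$ is a $U$--statistic with kernel $K\bar\varphi(x)\one\{x,x'\text{ share a bin}\}$, of the type used in \cite{BR,BM}. Its first projection is bounded and the kernel has second moment at most $2K$, so its variance is $O(1/n+K/n^2)$. With $K=\lceil n^{2/(4\alpha+1)}\rceil$, estimates \eqref{parts} and \eqref{bias} bound the expected error of $(\hat u,\hat v)$ by $C_0n^{-\nu}$.

We now apply the majority device of \cite{NY}. Split the sample into $J=\lceil72\log t\rceil$ blocks of size $n=\lfloor t/J\rfloor$, and put $r=4C_0n^{-\nu}$. By the inequalities of Markov and Hoeffding, more than half of the block estimates lie within $r$ of $\psi(f)$, except with probability $e^{-J/8}\le t^{-9}$. Let $T_t$ be the first block estimate within $2r$ of more than half of the block estimates, or the first block estimate if there is none. Outside the exceptional event, its error is at most $3r$.

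With $Q_t$ the Lebesgue measure, $\log p_t\le t$. Thus \eqref{H1} and \eqref{H2} hold on $\mathcal H_\alpha$ with $L_t=t$, $\delta_t=t^{-2}$, $\epsilon_t=3r$ and a common $N$. Theorem \ref{cold} gives $\mathcal R_t(\beta)\lesssim r+t^{-2}\lesssim(t/\log t)^{-\nu}$. \qed

\section{Verification of the remaining assumptions}

\begin{proof}[Proof of Theorem \ref{NS}(ii)]
Let $Q_t$ be standard Gaussian on $\R^{2t}$. For each $\theta$ the relative entropy is $O(t)$, so Remark \ref{rem:H} applies with $a=2$. The estimator $T_t=|W|^2/t$ has the law of $\sigma^2\chi^2_t/t$. Its error exceeds $t^{-1/2}\log t$ with probability at most $2\exp(-c_\sigma\log^2t)$. This gives \eqref{H2}, and Theorem \ref{cold} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}(ii)]
In the model of Section \ref{sec:disc-model}, let $Q_t$ be the product of the law with masses $2^{-k}/(2K_k)$. Except with probability $t^{-2}$, all observed levels are at most $k(t)=\lceil3\log_2t\rceil$. So \eqref{H1} holds with $\delta_t=t^{-2}$ and
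\[
L_t=t\log(2K_{k(t)})=\exp(O(\log^2t)).
\]
Estimate $y$ by the majority value of $j$. For $2^k\le\sqrt t$, estimate $i_k$ by the most frequent $i$ among the observations $(k,\hat y,i)$, and set the remaining coordinates to one. The point $(k,y,i_k)$ has probability at least $2^{-k}/2$, while the other points $(k,y,i)$ have total probability at most $2^{-k}/48$. By Chernoff bounds, $y$ and all the estimated $i_k$ are correct except with probability $O(e^{-c'\sqrt t}\log t)$, for some $c'>0$. This is eventually below $\delta_t^4/L_t$. When they are correct, the error in total variation is at most the mass of the levels with $2^k>\sqrt t$, which is at most $2t^{-1/2}$.
\end{proof}

\end{document}
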